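# Sharp Ensemble-Size Thresholds for the Optimality of Averaging Randomly-Projected Linear Discriminants

Claude

*Autonomous unpublished manuscript*

## Abstract

An ensemble of $M$ randomly-projected linear discriminants produces $M$ scores, which must be combined into one decision. For Gaussian classes, with the sample size and projection dimension proportional to the data dimension $p$, equal-weight averaging is known to be asymptotically optimal when $M$ is fixed. We prove that it remains optimal among all functions of the scores whenever $M=o(p^2)$, and that this range cannot be enlarged. For $M$ of order $p^2$ we determine the optimal error, which is attained by combining the mean of the scores with their third central moment. We also determine, for every $M$, the optimal error of schemes that may inspect the projections, such as weighting and selection. In this larger class, averaging is optimal if and only if $M=o(p)$.

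**Keywords:** linear discriminant analysis, random projection, classification ensembles, Neyman–Pearson lemma, random matrix theory

## 1. Introduction

Linear Discriminant Analysis (LDA) inverts the sample covariance matrix, and so breaks down when there are more features than samples. One remedy is to train LDA on many random projections of the data and to combine the resulting randomly-projected LDA (RP-LDA) discriminants. Durrant and Kabán (2015) combine them by averaging. Cannings and Samworth (2017) select promising projections and take a vote.

Most of the precise theory concerns averaging. Niyazi et al. (2020) compute the asymptotic error of the infinite averaging ensemble, and Kabán (2020) bounds the ensemble size needed to approximate its precision matrix. LeJeune et al. (2024) give first- and second-order equivalents for the underlying sketched inverse. Patil and LeJeune (2024) derive from these the risk of equally-weighted sketched ridge ensembles. These works evaluate a given scheme and do not optimize over schemes.

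The closest earlier result is that of Niyazi et al. (2024, Theorems 8–10). For a fixed ensemble size $M$, they show that the discriminants are asymptotically equicorrelated Gaussians. They deduce that the Neyman–Pearson and Maximum A Posteriori (MAP) rules of the limiting model threshold the equal-weight average. However, ensembles in use often have more members than there are training samples, and effects that vanish in one discriminant can accumulate over many. To our knowledge, the optimal scheme has not been determined when $M$ grows with the dimension $p$.

We study this question for *blind* schemes, which see the scores but not the projections, and for *informed* schemes, which see both. Our findings are as follows.

- Averaging is asymptotically optimal among blind schemes for all $M=o(p^2)$.
- For $M$ of order $p^2$, the optimal blind error has an explicit formula. It is attained by a linear combination of the mean and the third central moment of the scores.
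- The order $p^2$ is sharp. For isotropic classes with at least as many features as samples, averaging is optimal among blind schemes if and only if $M=o(p^2)$.
- The optimal informed error has an explicit formula for every $M$. For every admissible covariance, averaging attains it if and only if $M=o(p)$.

Several tools come from earlier work. The mean and total variance in Lemma 7 are known (Niyazi et al., 2020, 2024; LeJeune et al., 2024), and we rederive them on the way to the third moments. Lemma 8 adapts the leave-one-out argument of Dereziński et al. (2020). The use of two independent copies to study a typical projection goes back at least to Diaconis and Freedman (1984), and Reeves (2017) applies it to densities. Here it is applied to the *difference* of two such densities, with squared Hellinger accuracy $o(p^{-2})$. The final likelihood expansion is Le Cam's local asymptotic normality argument (van der Vaart, 1998).

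Section 2 sets up the problem, Section 3 states the general results, Section 4 works out the isotropic case, and Section 5 discusses limitations. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\varphi_q$ is the $\mathcal N(0,q)$ density. The letter $K$ denotes a constant that may change between lines. The notation $X=O_*(x_p)$ means that each fixed $L^j$ norm of $\|X\|$ is $O(x_p)$. The symbols $\tilde O$ and $\tilde O_P$ hide powers of $\log p$.

## 2. Problem Formulation

This section defines the discriminants and the schemes that combine them.

### 2.1 Classification Setting

Class $\mathcal C_i$, $i=0,1$, has law $\mathcal N(\mu_i,\Sigma)$ on $\mathbb R^p$ and a fixed prior $\pi_i\in(0,1)$. Put $\mu=\mu_1-\mu_0$ and $\Delta^2=\mu^T\Sigma^{-1}\mu$. The training set $\mathcal T$ has $n_i$ independent points from $\mathcal C_i$, and $n=n_0+n_1$. Let $\hat\mu_i$ be the sample means, $u=\hat\mu_1-\hat\mu_0$, and $H$ the pooled sample covariance with divisor $n-2$. An independent test point $x$ is centred as $z=x-(\hat\mu_0+\hat\mu_1)/2$. Given $\mathcal T$ and $x\in\mathcal C_i$, we have $z\sim\mathcal N(a_i,\Sigma)$, where $a_1-a_0=\mu$.

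The smallest probability of misclassification between $\mathcal N(0,1)$ and $\mathcal N(D,1)$ is
$$\mathcal E(D)=\pi_0\Phi\Big(-\frac D2+\frac1D\ln\frac{\pi_1}{\pi_0}\Big)+\pi_1\Phi\Big(-\frac D2-\frac1D\ln\frac{\pi_1}{\pi_0}\Big).$$
It is continuous and strictly decreasing in $D>0$. The Bayes error of our problem is $\mathcal E(\Delta)$.

### 2.2 Randomly-Projected LDA Discriminants

Let $R_1,\dots,R_M$ be independent $d\times p$ standard Gaussian matrices. The $j$th discriminant, or score, is
$$W_j=w_j^Tz,\qquad w_j=R_j^T(R_jHR_j^T)^{-1}R_ju.$$
The scale of $R_j$ is irrelevant. We omit the usual offset $\ln(n_1/n_0)$, which any scheme can add back.

### 2.3 Combining Schemes

All schemes may depend on $\mathcal T$ and on the population parameters. We compare three minimal probabilities of misclassification, each conditional on $\mathcal T$.

- $\varepsilon_{\rm av}$ is the minimum over rules that threshold $\bar W=M^{-1}\sum_jW_j$.
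- $\varepsilon_{\rm bl}$ is the minimum over *blind* schemes, that is, all measurable functions of $(W_1,\dots,W_M)$. These include voting and all the tests in the Neyman–Pearson problem of Niyazi et al. (2024).
- $\varepsilon_{\rm in}$ is the minimum over *informed* schemes, that is, all measurable functions of the scores and of $R_1,\dots,R_M$. These include every form of projection weighting and selection.

The first two errors are averaged over the projections, and the third is conditional on them. Thus $\mathbb E[\varepsilon_{\rm in}\mid\mathcal T]\le\varepsilon_{\rm bl}\le\varepsilon_{\rm av}$.

## 3. Asymptotic Insights

We let $p\to\infty$ and allow $M$ to depend on $p$. The following conditions are assumed throughout:

(a) $p/n$ stays in a compact subset of $(0,\infty)$;

(b) $d/n$ and $d/p$ stay in a compact subset of $(0,1)$;

(c) $n_i/n\to c_i\in(0,1)$;

(d) $\|\mu\|$ and the eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.

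This is the regime of Niyazi et al. (2024), with an added lower bound on $\|\mu\|$. If $\|\mu\|\to0$, no rule asymptotically improves on a constant one.

The results use quantities that depend on $\mathcal T$ but not on the projections. Let $\gamma>0$ solve $\operatorname{tr}H(H+\gamma I)^{-1}=d$, and set
$$Q=(H+\gamma I)^{-1},\qquad N=d-\operatorname{tr}H^2Q^2,\qquad \bar w=Qu,\qquad \bar\sigma^2=\bar w^T\Sigma\bar w,$$
$$\bar C=\frac{\gamma^2}{N}\Big[(u^TQ^2u)\,Q^2+Q^2uu^TQ^2\Big],\qquad \bar v=\frac{\gamma^2}{N}(u^TQ^2u)\operatorname{tr}\Sigma Q^2. \tag{1}$$
With $m=\Sigma^{-1/2}\mu$ and $k=\Sigma^{1/2}\bar w$, the squared class separation achieved by averaging is
$$D_{\rm av}^2=\frac{(\mu^T\bar w)^2}{\bar\sigma^2+\bar v/M}=\Delta^2-\min_{s\in\mathbb R}\Big\{\|m-sk\|^2+\frac{s^2\bar v}M\Big\}. \tag{2}$$

### 3.1 Asymptotically Optimal Informed Ensemble

For $M<p$, let $\Gamma=(I+\tau\Sigma^{1/2}\bar C\Sigma^{1/2})^{-1}$, where $\tau>0$ is determined by $\operatorname{tr}\Gamma=p-M$. For $M\ge p$, let $\Gamma=0$.

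**Theorem 1** *(Optimal informed error) For every sequence $M\ge1$, we have $\varepsilon_{\rm av}=\mathcal E(D_{\rm av})+o_P(1)$ and $\varepsilon_{\rm in}=\mathcal E(D_{\rm in})+o_P(1)$, where*
$$D_{\rm in}^2=\Delta^2-\min_{s\in\mathbb R}\Big\{(m-sk)^T\Gamma(m-sk)+\frac{s^2\bar v}M\Big\}. \tag{3}$$

**Proof** See Appendix B.2. ■

**Corollary 2** *(Threshold for informed schemes) With probability tending to one, $D_{\rm in}^2-D_{\rm av}^2$ lies within constant factors of $\min(M/p,1)$, and $\Delta^2-D_{\rm in}^2$ lies within constant factors of $\max(1-M/p,0)$. Hence $\varepsilon_{\rm av}-\varepsilon_{\rm in}=o_P(1)$ if and only if $M=o(p)$. Likewise, $\varepsilon_{\rm in}=\mathcal E(\Delta)+o_P(1)$ if and only if $\liminf M/p\ge1$.*

**Proof** See Appendix B.3. ■

### 3.2 Asymptotically Optimal Blind Ensemble

Given the test point, the scores are i.i.d. and nearly Gaussian. Their third central moment is, to leading order, a second linear function of the test point, of size $1/p$. It therefore becomes measurable when $M$ reaches order $p^2$. To describe it, define
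$$\chi=1-\gamma\Big[\frac{u^TQ^3u}{u^TQ^2u}+\frac{\operatorname{tr}\Sigma Q^3}{\operatorname{tr}\Sigma Q^2}+\frac{\operatorname{tr}H^2Q^3}{N}\Big],\qquad \bar b=-\frac{2\gamma\bar v}{N}(HQ+\chi I)Q^2u,$$
$$\ell=\sqrt{\frac{3M}{2\bar v^3}}\;\bar b,\qquad \nu=\frac{\bar w^T\Sigma\ell}{\bar\sigma^2},\qquad \ell_\perp=\ell-\nu\bar w,\qquad Z=\frac1{\sqrt{6M\bar v^3}}\sum_{j=1}^M(W_j-\bar W)^3.$$

**Theorem 3** *(Optimal blind error) If $M=O(p^2)$, then $\varepsilon_{\rm bl}=\mathcal E(D_{\rm bl})+o_P(1)$, where*
$$D_{\rm bl}^2=D_{\rm av}^2+\frac{(\mu^T\ell_\perp)^2}{1+\ell_\perp^T\Sigma\ell_\perp}. \tag{4}$$
*This error is asymptotically attained by thresholding*
$$\frac{\mu^T\bar w}{\bar\sigma^2}\,\bar W+\frac{\mu^T\ell_\perp}{1+\ell_\perp^T\Sigma\ell_\perp}\,(Z-\nu\bar W). \tag{5}$$

**Proof** See Appendix C. ■

**Corollary 4** *(Optimality of averaging) If $M=o(p^2)$, thresholding $\bar W$ asymptotically minimizes the probability of misclassification among blind schemes. It also gives an asymptotically most powerful blind test at every level $\alpha\in(0,1)$.*

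**Proof** Since $\|\ell\|=O_P(\sqrt M/p)$, the last term of (4) vanishes in the limit. Theorems 1 and 3 hold for all priors. Let $\varepsilon(t)$ be the minimal error when $\pi_0/\pi_1=t$. By Neyman–Pearson duality, the maximal power at level $\alpha$ is
$$\inf_{0<t\le1/\alpha}\{t\alpha+1-(1+t)\varepsilon(t)\}.$$
The expression in braces is uniformly Lipschitz in $t$, so convergence of the errors gives convergence of the power. ■

## 4. Sharpness for Isotropic Classes

By Theorem 3, averaging remains optimal at $M$ of order $p^2$ only if $\mu^T\ell_\perp\to0$. For isotropic classes this quantity has a closed form.

**Theorem 5** *(Sharpness of the order $p^2$) Let $\Sigma=I$, let $\|\mu\|=\Delta$ be fixed, and suppose $p/n\to\rho$ and $d/p\to\delta$. Put $e=(1-\rho\delta)/(1-\rho\delta^2)\in(0,1)$. If $M/p^2\to\beta\in(0,\infty)$, then in probability*
$$(\mu^T\ell_\perp)^2\to\frac{6\beta\Delta^4}{\Delta^2+\rho/(c_0c_1)}\cdot\frac{\delta e(1-e)^2(2-3\delta e^2)^2}{(1-\delta)(1-\delta e)^2}. \tag{6}$$
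*Suppose further that $3\delta e^2\neq2$, which holds whenever $\rho\ge1$ or $\delta\le2/3$. Then, for an arbitrary sequence $M$, we have $\varepsilon_{\rm av}-\varepsilon_{\rm bl}=o_P(1)$ if and only if $M=o(p^2)$.*

**Proof** See Appendix D. ■

In this setting the coefficients and the threshold of (5) converge to constants. The improved rule can therefore be taken to be a function of the scores alone, chosen without reference to $\mathcal T$. It also outperforms the infinite averaging ensemble, whose separation is (2) with $M=\infty$.

## 5. Conclusion and Limitations

The optimality of equal-weight averaging extends from fixed $M$ to $M=o(p^2)$ for blind schemes, and to $M=o(p)$ for informed schemes. Both ranges are sharp, and the optimal error is explicit at both critical orders.

The optimal rules, like the MAP rule of Niyazi et al. (2024), involve population parameters. Our lower bounds on the error therefore apply to all data-driven schemes, but we do not claim that the gains can always be learned from $\mathcal T$. We have not determined the optimal blind error for $M\gg p^2$, nor the threshold when $\mu^T\ell_\perp$ vanishes. The proofs use Gaussian data and Gaussian projections.

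## Appendix A. Moments of a Single RP-LDA Weight Vector

We use two standard facts.

**(F1)** If $X$ is a $j\times l$ standard Gaussian matrix with $l\ge j\ge2$, then $\|X\|=O_*(\sqrt l)$ and
$$P\Big\{\|X^\dagger\|\ge \frac{3t\sqrt l}{l-j+1}\Big\}\le t^{-(l-j+1)},\qquad t>0$$
(Halko et al., 2011, Appendix A).

**(F2)** A smooth function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_{L^j}\le K_j\|\nabla F\|_{L^j}$, with $K_j$ independent of the dimension (Pisier, 1986).

### A.1 Regular Training Sets

Call $\mathcal T$ *regular* if $\|H\|$, $\|u\|$, $\|a_0\|$ and $\|a_1\|$ are at most $K$, and each of the following is at least $1/K$:

- the $\lceil(1+1/K)d\rceil$th largest eigenvalue of $H$;
- $\|u\|$, $\mu^T\bar w$ and $\min_s\|m-sk\|$.

For large $K$, $\mathcal T$ is regular with probability tending to one. Indeed, $(n-2)H$ has the law of $\Sigma^{1/2}XX^T\Sigma^{1/2}$, with $X$ standard Gaussian of size $p\times(n-2)$. The spectral conditions follow from (F1) and interlacing. They imply that $\gamma$, $N/p$ and the eigenvalues of $Q$ are bounded above and below.

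The vectors $\hat\mu_i-\mu_i\sim\mathcal N(0,\Sigma/n_i)$ are independent of $H$. This gives the norm bounds and $\mu^T\bar w=\mu^TQ\mu+o_P(1)$. Given $H$, the component of $k$ orthogonal to $m$ is Gaussian in $p-1$ dimensions, with covariance at least $I/(Kp)$. Its norm is therefore bounded below with probability tending to one, which gives the last condition.

From now on we fix an arbitrary sequence of regular training sets. Convergence along every such sequence gives the stated convergence in probability. We pass to subsequences freely.

### A.2 Concentration

For $\lambda\in[0,p]$ and one projection $R$, put
$$G=(RHR^T+\lambda I)^{-1},\quad S=R^TGR,\quad \alpha=GRu,\quad w=Su,\quad g=u-Hw,\quad y=R^TG\alpha.$$
Let $\xi=w-\mathbb Ew$ and $C=\mathbb E\xi\xi^T$. The RP-LDA weight vector corresponds to $\lambda=0$.

**Lemma 6** *Uniformly over $\lambda$, deterministic unit vectors $h$ and deterministic symmetric $B$,*
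$$w=O_*(1),\qquad h^T\xi=O_*(p^{-1/2}),\qquad \xi^TB\xi-\operatorname{tr}BC=O_*(\|B\|_F/p). \tag{7}$$
*At $\lambda=0$, we also have $1/\operatorname{dist}(w,\mathcal U)=O_*(1)$, uniformly over deterministic subspaces $\mathcal U$ of dimension at most five.*

**Proof** By regularity, $RHR^T$ dominates $1/K$ times a $d\times d$ standard Wishart matrix with $\lceil(1+1/K)d\rceil$ degrees of freedom. So (F1) gives $G=O_*(1/p)$. Hence $S$, $w$ and $g$ are $O_*(1)$, $\alpha=O_*(p^{-1/2})$ and $y=O_*(1/p)$.

We differentiate in $R$ only for $\lambda>0$. The resulting identities and bounds extend to $\lambda=0$ by dominated convergence. The derivatives in a direction $X$ are
$$D\alpha[X]=GXg-GRHX^T\alpha,\qquad Dw[X]=(I-SH)X^T\alpha+R^TGXg, \tag{8}$$
and $D(\operatorname{tr}G)[X]=-2\operatorname{tr}(G^2RHX^T)$. Over $\|X\|_F\le1$, their suprema are $O_*(1/p)$, $O_*(p^{-1/2})$ and $O_*(1/p)$, respectively. Now (F2) gives the bound on $h^T\xi$, together with
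$$\operatorname{tr}G-\mathbb E\operatorname{tr}G=O_*(1/p),\qquad \|\alpha\|^2-\mathbb E\|\alpha\|^2=O_*(p^{-3/2}). \tag{9}$$
Minkowski's inequality over the rows of $B$ gives $B\xi=O_*(\|B\|_Fp^{-1/2})$. The gradient of $\xi^TB\xi$ in $R$ is thus $O_*(\|B\|_F/p)$, and (F2) completes (7).

For the last claim, take $\dim\mathcal U=5$ with orthonormal basis matrix $U$. Let $P$ project onto the row space of $R$. At $\lambda=0$ we have $Pw=w$ and $Pu=PHw$. Therefore
$$\operatorname{dist}(w,\mathcal U)^2\ge\|w\|^2\big(1-\|PU\|^2\big)\ge\frac{\|Pu\|^2}{\|H\|^2}\,\lambda_{\min}\big(U^T(I-P)U\big).$$
The ratio $\|Pu\|^2/\|u\|^2$ is Beta$(d/2,(p-d)/2)$, so its inverse is $O_*(1)$. For the other factor, rotation invariance lets us fix $P$ and take $U=X(X^TX)^{-1/2}$, with $X$ a $p\times5$ Gaussian matrix. The inverse of that factor is then at most $\|X\|^2\|((I-P)X)^\dagger\|^2$, which is $O_*(1)$ by (F1). ■

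### A.3 The First Three Moments

**Lemma 7** *Let $\lambda=0$ and let $\xi'$ be an independent copy of $\xi$. Then*
$$\mathbb Ew=\bar w+O(1/p),\quad C=\bar C+o(1/p),\quad \mathbb E[\xi\,\xi^T\Sigma\xi]=\bar b+o(1/p),\quad \mathbb E(\xi^T\Sigma\xi')^3=o(p^{-2}).$$
*In particular, $\operatorname{tr}\Sigma C=\bar v+o(1)$, and all eigenvalues of $C$ are of order $1/p$.*

**Proof** For $\lambda\in[0,p]$, let $\gamma$ solve $\operatorname{tr}H(H+\gamma I)^{-1}+\lambda/\gamma=d$. Define $Q$, $N$, $\bar C$ and $\bar v$ from this $\gamma$ as in Section 3. Then $\gamma$ and $N/p$ are bounded above and below, and $\partial_\lambda\gamma=1/N$. The estimates for the mean and covariance below are uniform in $\lambda$ and in all bounded vectors $u$.

*Mean.* Let $F$ be a polynomial in $w$. Gaussian integration by parts in $h^Tw=\sum_{i,j}R_{ij}\alpha_ih_j$, together with (8), gives
$$\mathbb E\big[h^T\big(w-(\operatorname{tr}G)g+Hy\big)F\big]=\mathbb E\big[\nabla F^T\big(\|\alpha\|^2(I-SH)h+(h^Tg)y\big)\big]. \tag{10}$$
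Put $\tilde\gamma=1/\mathbb E\operatorname{tr}G$, which is bounded above and below. Taking $F=1$ and using (9) gives $(H+\tilde\gamma I)\mathbb Ew=u+O(1/p)$. As $u$ is arbitrary, $\mathbb ES=(H+\tilde\gamma I)^{-1}+O(1/p)$.

Taking expectations in the identity $\operatorname{tr}SH+\lambda\operatorname{tr}G=d$ shows that $\tilde\gamma$ solves the equation for $\gamma$ up to $O(1)$. The derivative of that equation in $\gamma$ is of order $p$. Thus $\tilde\gamma=\gamma+O(1/p)$ and $\mathbb ES=Q+O(1/p)$.

*Differentiation in $\lambda$.* Suppose that $f_p\to0$ and $f_p''=O(p^{-2})$, both uniformly on $[0,p]$. Then $f_p'=o(1/p)$ uniformly, by Taylor's formula with a step $\epsilon p$ and $\epsilon\downarrow0$. We have $\partial_\lambda w=-y$ and $\partial_\lambda^2w=O_*(p^{-2})$. The second $\lambda$-derivatives of $Qu$ and $\bar v$ are also $O(p^{-2})$. Applying this observation to $\mathbb Ew-Qu$, and noting that $\|\alpha\|^2=u^Ty$, we obtain
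$$\mathbb Ey=Q^2u/N+o(1/p),\qquad \mathbb E\|\alpha\|^2=u^TQ^2u/N+o(1/p). \tag{11}$$

*Covariance.* We now know that $w-(\operatorname{tr}G)g+Hy=Q^{-1}\xi/\gamma+O_*(1/p)$ and $h^TQg=\gamma h^TQ^2u+O_*(p^{-1/2})$. Replace $h$ by $Qh$ in (10), and use (9) and (11). Whenever $F=O_*(p^{-1/2})$ and $\nabla F=O_*(1)$, this gives
$$\mathbb E[h^T\xi\,F]=\frac{\gamma\,u^TQ^2u}{N}\,\mathbb E[\nabla F^T(I-SH)Qh]+\gamma^2(h^TQ^2u)\,\mathbb E[\nabla F^Ty]+o(1/p). \tag{12}$$
Take $F=h'^T\xi$ with $h'$ a unit vector. Since $I-HQ=\gamma Q$, we get $C=\bar C+o(1/p)$.

Hence $\mathbb E\xi^T\Sigma\xi=\bar v+o(1)$ uniformly in $\lambda$. Differentiate this relation in $\lambda$, as justified above. Since $\partial_\gamma\ln\bar v=2\chi/\gamma$,
$$\mathbb E[\xi^T\Sigma y]=-\frac{\bar v\chi}{\gamma N}+o(1/p). \tag{13}$$

*Third moments.* Let $B$ be symmetric with $\|B\|_F=O(\sqrt p)$, so that its nuclear norm is $O(p)$. Polarizing the formula for $\operatorname{tr}BC$ in $u$ gives, for bounded $u'$,
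$$\mathbb E[\xi^TB(S-\mathbb ES)u']=\gamma^2N^{-1}(\operatorname{tr}BQ^2)\,u^TQ^2u'+o(1).$$
Use this with $u'=HQh$ in (12), taking $F=\xi^TB\xi-\operatorname{tr}BC$. Uniformly in $h$ and $B$,
$$\mathbb E[h^T\xi\;\xi^TB\xi]=-\frac{2\gamma^3(u^TQ^2u)\operatorname{tr}BQ^2}{N^2}\,h^THQ^3u+2\gamma^2\,\mathbb E[\xi^TBy]\,h^TQ^2u+o(1/p). \tag{14}$$
Taking $B=\Sigma$ and using (13) gives $\bar b$.

Taking the supremum over $\|B\|_F=\sqrt p$ in (14) shows that $\|\mathbb E[(h^T\xi)\xi\xi^T]\|_F=O(p^{-3/2})$ for all unit $h$. The bound improves to $o(p^{-3/2})$, uniformly, for $h$ orthogonal to $Q^2u$ and $HQ^3u$. Summing the squares over an adapted orthonormal basis gives $\|\mathbb E\xi^{\otimes3}\|_F^2=o(p^{-2})$. Finally,
$$\mathbb E(\xi^T\Sigma\xi')^3=\|\mathbb E(\Sigma^{1/2}\xi)^{\otimes3}\|_F^2\le\|\Sigma\|^3\|\mathbb E\xi^{\otimes3}\|_F^2.\qquad■$$

In the remaining appendices $\lambda=0$.

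## Appendix B. Error Analysis of Informed Ensembles

### B.1 Projection onto a Random Span

**Lemma 8** *Let $x_1,\dots,x_M$ be i.i.d. in $\mathbb R^{p+1}$, with $\limsup M/p<1$. Suppose that all eigenvalues of $J=\mathbb Ex_1x_1^T$ are of order $1/p$. Suppose also that $h^Tx_1$ and $x_1^TBx_1-\operatorname{tr}BJ$ are $O_*(p^{-1/2})$, uniformly over $\|h\|,\|B\|\le1$. Let $\Pi$ project onto the orthogonal complement of the $x_j$. Then, for bounded deterministic $h,h'$,*
$$h^T\Pi h'=h^T(I+\tau J)^{-1}h'+o_P(1),\qquad\text{where }\operatorname{tr}(I+\tau J)^{-1}=p+1-M.$$

**Proof** Define $\Pi_j$ like $\Pi$ but without $x_j$, and put $q_j=x_j^T\Pi_jx_j$. Then $q_j=\operatorname{tr}J\Pi_j+O_*(p^{-1/2})$ and $\operatorname{tr}J\Pi_j\ge1/K$. Outside an event whose probability is smaller than any power of $1/p$, all $q_j$ exceed $1/(2K)$. In that case
$$\Pi=\Pi_j-\frac{\Pi_jx_jx_j^T\Pi_j}{q_j},\qquad I-\Pi=\sum_j\frac{x_jx_j^T\Pi_j}{q_j}.$$
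The second identity holds because both sides fix each $x_i$ and vanish on the range of $\Pi$.

By the first identity, $h^T(\Pi-\Pi_j)h'$ and $\operatorname{tr}J(\Pi-\Pi_j)$ are $O_*(1/p)$. The Efron–Stein inequality then shows that $h^T\Pi h'$ and $\operatorname{tr}J\Pi$ have variance $O(1/p)$. In particular, $q_j$ is within $O(p^{-1/2})$ of $\bar q=\mathbb E\operatorname{tr}J\Pi$ in $L^2$.

Replace $q_j$ by $\bar q$ in the second identity, tested against $h$ and $h'$. Each term changes by $O(p^{-3/2})$ in $L^1$. With $\tau_0=M/\bar q$, this gives $I-\mathbb E\Pi=\tau_0J\,\mathbb E\Pi+O(p^{-1/2})$, that is,
$$\mathbb E\Pi=(I+\tau_0J)^{-1}+O(p^{-1/2}).$$
Taking traces shows that $\tau_0$ solves the equation for $\tau$ up to $O(\sqrt p)$. Both lie in $[0,Kp]$, where the derivative of that equation is bounded away from zero. Hence $\tau_0-\tau=O(\sqrt p)$, and the claim follows. ■

### B.2 Proof of Theorem 1

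Given the projections, $\bar W$ is Gaussian. By Lemmas 6 and 7, its class means are $a_i^T\bar w+o_P(1)$ and its variance is $\bar\sigma^2+\bar v/M+o_P(1)$. This proves the claim for $\varepsilon_{\rm av}$.

Given the projections, the score vector is also Gaussian, with a covariance common to both classes. Hence $\varepsilon_{\rm in}=\mathcal E(D)$, where $D$ is the length of the projection of $m$ onto the span of the $\Sigma^{1/2}w_j$. Let $\Xi$ have columns $\Sigma^{1/2}\xi_j$, and put $r_s=m-s\Sigma^{1/2}\mathbb Ew$. Then
$$\Delta^2-D^2=\min\{\|r_s-\Xi c\|^2:\ s\in\mathbb R,\ c\in\mathbb R^M,\ \mathbf 1^Tc=s\}. \tag{15}$$
The matrix $\Sigma^{1/2}\bar C\Sigma^{1/2}$ has bounded condition number. So the eigenvalues of $\Gamma$ are comparable to one another, as are those of $I-\Gamma$. For $M\le p$, the trace condition gives
$$\tfrac1K\tfrac MpI\preceq I-\Gamma\preceq K\tfrac MpI,\qquad \tfrac1K\big(1-\tfrac Mp\big)I\preceq\Gamma\preceq K\big(1-\tfrac Mp\big)I. \tag{16}$$

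*Case 1: $M$ is bounded.* By Lemmas 6 and 7, the objective in (15) equals $\|m-sk\|^2+\bar v\|c\|^2+o_P(1)(1+\|c\|^2)$. The main term is minimized over $c$ at $c=s\mathbf 1/M$. As $\Gamma\to I$, this gives (3).

*Case 2: $M\to\infty$ and $\lim M/p<1$.* Apply Lemma 8 to $x_j=(\Sigma^{1/2}\xi_j,\,p^{-1/2})$. Here $J$ is block diagonal. By Lemma 7, the upper block of $(I+\tau J)^{-1}$ is $\Gamma+o(1)$. Every feasible pair $(s,c)$ satisfies
$$\|r_s-\Xi c\|^2+\frac{s^2}p=\Big\|(r_s,0)-\sum_jc_jx_j\Big\|^2\ge(r_s,0)^T\Pi\,(r_s,0).$$
The right side is quadratic in $s$. Its coefficients are within $o_P(1)$ of those of $(m-sk)^T\Gamma(m-sk)$, whose leading coefficient is bounded below. So (15) is at least $\min_s(m-sk)^T\Gamma(m-sk)-o_P(1)$.

For the reverse inequality, fix the minimizing $s$, which is bounded. Note that $\Xi\mathbf 1/M=O_P(M^{-1/2})$. If $M=o(p)$, then $\Gamma\to I$ and $c=s\mathbf 1/M$ suffices.

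If $\lim M/p>0$, choose $c$ with $\sum_jc_jx_j=(I-\Pi)(r_s,0)$. Then $\|r_s-\Xi c\|^2\le(r_s,0)^T\Pi(r_s,0)$. Reading off the last coordinate, Lemma 8 and the block structure of $J$ give $\mathbf 1^Tc=o_P(\sqrt p)$. Adding $(s-\mathbf 1^Tc)\mathbf 1/M$ to $c$ makes it feasible and changes $\Xi c$ by $o_P(1)$.

*Case 3: $\liminf M/p\ge1$.* The minimum (15) decreases as members are added. By Case 2 with $\lfloor(1-\epsilon)p\rfloor$ members and (16), it is at most $K\epsilon+o_P(1)$ for every $\epsilon>0$. The minimum in (3) also tends to zero, by (16). ■

### B.3 Proof of Corollary 2

Let $M\le p$. Evaluate the objective of (3) at the minimizer of (2). By (16),
$$D_{\rm in}^2-D_{\rm av}^2\ge\frac{M}{Kp}\min_s\|m-sk\|^2,$$
and this minimum is bounded below by regularity. Conversely, $\Gamma\succeq(1-KM/p)I$ gives $D_{\rm in}^2-D_{\rm av}^2\le K\Delta^2M/p$.

The minimum in (3) lies between $\lambda_{\min}(\Gamma)\min_s\|m-sk\|^2$ and $m^T\Gamma m$. By (16), both are of order $1-M/p$. For $M>p$ the same arguments apply with $\Gamma=0$. The statements about errors follow because $\mathcal E$ is continuous and strictly decreasing. ■

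## Appendix C. Error Analysis of Blind Ensembles

If $M$ is bounded, then $\ell\to0$, and Theorem 3 follows from Theorem 1, Corollary 2 and the ordering of the errors in Section 2.3. Assume therefore that $M\to\infty$ and $M=O(p^2)$.

Replace $(w,z)$ by $(\Sigma^{1/2}w/\sqrt{\operatorname{tr}\Sigma C},\ \Sigma^{-1/2}z)$, which rescales all scores by a known constant. Keeping the same letters, we now have $z\sim\mathcal N(a_i,I)$ and $\operatorname{tr}C=1$, and Lemma 6 still holds. Put $b=\mathbb E[\xi\|\xi\|^2]=O(1/p)$. By Lemma 7, we may take $\ell=\sqrt{3M/2}\,b$, at the cost of an $o(1)$ change.

Let $\mathcal V$ be a four-dimensional subspace containing $a_0$, $a_1$, $\mathbb Ew$ and $b$. Write $z=\zeta+h$, where $h\in\mathcal V$. Then $\zeta$ is standard Gaussian on $\mathcal V^\perp$ and is independent of $h$ and of the class. Along a subsequence, the coordinates of $a_0$, $a_1$, $\mathbb Ew$ and $\ell$ in an orthonormal basis of $\mathcal V$ converge. We show that the scores are asymptotically exactly as useful as the Gaussian observation
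$$\big((\mathbb Ew)^Th,\ \ell^Th+Y_0\big),\qquad Y_0\sim\mathcal N(0,1)\text{ independent of }h. \tag{17}$$
Decorrelating the two coordinates of (17) shows that, up to $o(1)$, its squared separation is (4) and its optimal linear statistic has the coefficients in (5).

### C.1 Conditional Density of a Score

Given $\zeta$ and $h$, the centred score $\xi^T(\zeta+h)$ has variance $\sigma_h^2=(\zeta+h)^TC(\zeta+h)$. Let $f_h$ be its density, whose existence is shown below. Let $g_h(t)=\sigma_hf_h(\sigma_ht)$ be the standardized density. Note that $g_0$ depends on $\zeta$ only through $\omega=\zeta/\|\zeta\|$. Define
$$L=3\sqrt{\ln p},\qquad \psi(t)=(t^3-3t)\mathbb 1\{|t|\le L\},\qquad g_{0,\theta}=g_0\exp\big(\theta\psi-\Lambda(\theta)\big),$$
where $\Lambda(\theta)$ normalizes the density.

**Lemma 9** *Uniformly over bounded deterministic $h\in\mathcal V$, with $\theta=b^Th/2$,*
$$\sup_{|t|\le L}\Big|\frac{g_h(t)}{\varphi(t)}-1\Big|=\tilde O_P(p^{-1/4}),\qquad \int\big(\sqrt{g_h}-\sqrt{g_{0,\theta}}\big)^2=\tilde O_P(p^{-5/2}).$$

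**Proof** *Step 1: two-copy identities.* Let $\xi_\perp$ be the component of $\xi$ in $\mathcal V^\perp$. Put $s=\xi^Th$ and $q=\|\xi_\perp\|^2$, and define $s'$ and $q'$ from an independent copy $\xi'$. Put $r=\xi_\perp^T\xi'_\perp$. By (7), the variables $s$, $q-1$ and $r$ are $O_*(p^{-1/2})$. Since $\mathbb Ew\in\mathcal V$,
$$qq'-r^2=\operatorname{dist}(w',\mathcal V)^2\operatorname{dist}(w,\mathcal V+\mathbb Rw')^2,\qquad \|\xi_\perp-\xi'_\perp\|\ge\operatorname{dist}(w,\mathcal V+\mathbb Rw').$$
By Lemma 6, the inverses of both left sides are $O_*(1)$.

The characteristic function of $\xi^T(\zeta+h)$ given $\zeta$, at frequency $x$, therefore has mean square at most
$$\mathbb E\exp\big(-x^2\|\xi_\perp-\xi_\perp'\|^2/2\big)=O\big((1+|x|)^{-12}\big).$$
So $f_h$ exists and is twice continuously differentiable, almost surely.

Let $\varphi_{q,q',r}$ be the centred bivariate Gaussian density with variances $q,q'$ and covariance $r$. Fourier inversion and Fubini's theorem give
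$$\mathbb Ef_h(t)=\mathbb E\varphi_q(t-s),\qquad \mathbb E[\zeta f_h(t)]=-\mathbb E[\xi_\perp\varphi_q^{(1)}(t-s)],$$
$$\mathbb E[f_h(t)f_{\tilde h}(\tilde t)]=\mathbb E\,\varphi_{q,q',r}(t-\xi^Th,\ \tilde t-\xi'^T\tilde h). \tag{18}$$
These identities may be differentiated twice in each of $t$ and $\tilde t$.

In Steps 2 and 3 we take $|t|\le4\sqrt{\ln p}$, so that $\varphi(t)\ge p^{-8}/3$. Taylor expansions are made on the event that $s$, $s'$, $q-1$, $q'-1$ and $r$ are at most $p^{-1/4}$ in absolute value. On this event, derivatives of any fixed order of the univariate and bivariate Gaussian densities are $\tilde O(1)\varphi(t)$ and $\tilde O(1)\varphi(t)^2$, respectively. The complement has probability smaller than any power of $1/p$, and all the integrands are $O_*(1)$. Its contribution is therefore negligible.

*Step 2: a rough estimate.* For $j\le2$, (18) gives
$$\mathbb Ef_h^{(j)}=\varphi^{(j)}+\tilde O(p^{-1/2})\varphi,\qquad \mathbb E(f_h^{(j)})^2=(\varphi^{(j)})^2+\tilde O(p^{-1/2})\varphi^2.$$
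Thus $(f_h^{(j)}-\varphi^{(j)})/\varphi$ is $\tilde O(p^{-1/4})$ in $L^2$ at each $t$. On an interval of length at least one, $\sup|F|\le\int(|F|+|F'|)$. Hence
$$\sup_{|t|\le4\sqrt{\ln p}}\frac{|f_h^{(j)}(t)-\varphi^{(j)}(t)|}{\varphi(t)}=\tilde O_P(p^{-1/4}),\qquad j=0,1. \tag{19}$$

*Step 3: the difference $f_h-f_0$.* Put $A_j=\varphi_q^{(j)}(t-s)-\varphi_q^{(j)}(t)$. By (18),
$$\mathbb E\big(f_h(t)-f_0(t)\big)^2=\mathbb E\int_0^s\!\!\int_0^{s'}\partial_1\partial_2\varphi_{q,q',r}(t-x,t-x')\,dx'\,dx.$$
Expand to second order in $r$ about $0$, using $\partial_r\varphi_{q,q',r}=\partial_1\partial_2\varphi_{q,q',r}$. The remainder is $\tilde O(|ss'r^3|)\varphi^2$. By the independence of $\xi$ and $\xi'$,
$$\mathbb E(f_h-f_0)^2=(\mathbb EA_0)^2+\|\mathbb E[A_1\xi_\perp]\|^2+\tfrac12\|\mathbb E[A_2\xi_\perp\xi_\perp^T]\|_F^2+\tilde O(p^{-5/2})\varphi^2. \tag{20}$$
By (18), the $L^2$ projection of $f_h(t)-f_0(t)$ onto affine functions of $\zeta$ is $\mathbb EA_0-\zeta^T\mathbb E[A_1\xi_\perp]$. Its squared norm is the sum of the first two terms of (20). The last two terms therefore give the squared distance to this projection.

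For any random variable $X$, (7) and the Cauchy–Schwarz inequality give
$$\|\mathbb E[X\xi]\|\le Kp^{-1/2}\|X\|_{L^2},\qquad \|\mathbb E[X\xi\xi^T]\|_F\le Kp^{-1/2}|\mathbb EX|+Kp^{-1}\|X\|_{L^2}.$$
In $L^2$ we have $A_j=-s\varphi^{(j+1)}+\tilde O(1/p)\varphi$, and $\mathbb Es=0$. So the third term of (20) is $\tilde O(p^{-3})\varphi^2$, and
$$-\zeta^T\mathbb E[A_1\xi_\perp]=(\zeta^TCh)\,\varphi''+\tilde O(p^{-3/2})\varphi\quad\text{in }L^2.$$
Since $\partial_q\varphi_q=\varphi_q''/2$, we also have, in $L^2$,
$$A_0=-s\varphi'+\tfrac12s^2\varphi''-\tfrac12s(q-1)\varphi'''+\tilde O(p^{-3/2})\varphi.$$
Here $\mathbb Es^2=h^TCh$. Also $\mathbb E[s(q-1)]=b^Th+O(p^{-3/2})$, because $q=\|\xi\|^2+O_*(1/p)$. With $\eta=\zeta^TCh+h^TCh/2$, we conclude that
$$\big\|f_h(t)-f_0(t)-\eta\varphi''(t)+\theta\varphi'''(t)\big\|_{L^2}=\tilde O(p^{-5/4})\varphi(t). \tag{21}$$

*Step 4: standardization.* We have $\sigma_0^2=1+O_P(p^{-1/2})$ and $\sigma_h^2-\sigma_0^2=2\eta=O_P(1/p)$. Hence $\sigma_h-\sigma_0=\eta+O_P(p^{-3/2})$, and the first claim follows from (19). For $|t|\le L$, write
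$$g_h(t)-g_0(t)=\sigma_h(f_h-f_0)(\sigma_ht)+\int_{\sigma_0}^{\sigma_h}\big[f_0(xt)+xtf_0'(xt)\big]dx.$$
By (19) and the identity $\varphi+t\varphi'=-\varphi''$, the integral equals $-\eta\varphi''+\tilde O_P(p^{-5/4})\varphi$. This cancels the term $\eta\varphi''$ in (21).

Now integrate the square of (21) against $dt/\varphi$ and apply Markov's inequality. Since $-\varphi'''=\psi\varphi$ on $[-L,L]$, we obtain
$$\int_{-L}^L\frac{(g_h-g_0-\theta\psi\varphi)^2}{\varphi}=\tilde O_P(p^{-5/2}).$$
As $\psi$ is odd, $\Lambda'(0)=\int\psi g_0=\tilde O_P(p^{-1/4})$. Since $\theta=O(1/p)$, it follows that $\Lambda(\theta)=\tilde O_P(p^{-5/4})$. Hence $g_{0,\theta}-g_0=\theta\psi\varphi+\tilde O_P(p^{-5/4})\varphi$ on $[-L,L]$. This bounds the Hellinger integral over $[-L,L]$.

Finally, given $\xi$, the centred score is $\mathcal N(s,q)$. Its absolute value thus exceeds $0.9L$ with unconditional probability $O(p^{-3})$. By Markov's inequality, $g_h$ and $g_{0,\theta}$ both have mass $O_P(p^{-3})$ outside $[-L,L]$. ■

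### C.2 Lower Bound on the Error

Reveal $\omega$, $\sigma_h$, $(\mathbb Ew)^Th$ and the standardized scores $U_j=\xi_j^Tz/\sigma_h$. These determine $W_j=(\mathbb Ew)^Th+\sigma_hU_j$, so the minimal error can only decrease. We now make two changes, each of which costs $o(1)$ in total variation under either class.

First, replace the conditional law $g_h^{\otimes M}$ of the $U_j$ by $g_{0,\theta}^{\otimes M}$, where $\theta=b^Th/2$. The vector $h$ is tight and independent of $\zeta$. By Lemma 9, the squared Hellinger distance between the two products is $M\,\tilde O_P(p^{-5/2})=o_P(1)$. After this change, the $U_j$ are independent of $\|\zeta\|$ given $(\omega,h)$.

Second, replace $\sigma_h$ by $\sigma_0$. To justify this, condition on $(\omega,h)$ and write
$$\frac{\sigma_h^2}{\omega^TC\omega}=\|\zeta\|^2+2\beta_1\|\zeta\|+\beta_2,\qquad \beta_1=\frac{\omega^TCh}{\omega^TC\omega}=O_P(p^{-1/2}),\quad \beta_2=\frac{h^TCh}{\omega^TC\omega}=O_P(1).$$
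The map $x\mapsto(x^2+2\beta_1x+\beta_2)^{1/2}$ differs from the identity by $o_P(1)$ in $C^1[\sqrt p/2,\infty)$. Also, $\|\zeta\|-\sqrt p$ converges in total variation to $\mathcal N(0,1/2)$. So the conditional laws of $\sigma_h$ and $\sigma_0$ are $o_P(1)$ apart in total variation. Given $\omega$, the variable $\sigma_0$ is independent of everything else and can be discarded.

It remains to classify from $(\mathbb Ew)^Th$ and the $U_j$, given $\omega$. Put
$$Y=(6M)^{-1/2}\sum_j\big(\psi(U_j)-\Lambda'(0)\big).$$
Lemma 9 gives $\Lambda''(0)=6+o_P(1)$ and $\int|\psi|^3g_0=O_P(1)$. Moreover, $|\Lambda'''|\le KL^9$ and $\sqrt{6M}\,\theta=\ell^Th$. The likelihood ratio of $g_{0,\theta}^{\otimes M}$ to $g_0^{\otimes M}$ is therefore
$$\mathcal L_h=\exp\Big((\ell^Th)Y-\tfrac12(\ell^Th)^2+o_P(1)\Big).$$
The error term depends only on $(\omega,h)$ and is uniform over bounded $h$. Under $g_0^{\otimes M}$, the Berry–Esseen theorem shows that $Y$ tends to $\mathcal N(0,1)$ in law.

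Write $h=(h_1,h_2)$, where $h_1$ is the coordinate along $\mathbb Ew$. Let $\phi_i$ be the density of $h$ under $\mathcal C_i$. The minimal error given $\omega$ equals
$$\mathbb E_{g_0^{\otimes M}}\int\min_{i=0,1}\Big\{\pi_i\int\mathcal L_h\,\phi_i(h)\,dh_2\Big\}dh_1.$$
Restricting the integrals to $\|h\|\le A$ gives a lower bound. Up to a factor $1+o_P(1)$, that bound is the expectation of a fixed nonnegative continuous function of $Y$. Apply the portmanteau theorem, and then let $A\to\infty$ by monotone convergence. The result is the same expression with $Y\sim\mathcal N(0,1)$ and no error term, which is the minimal error of (17). Hence $\varepsilon_{\rm bl}\ge\mathcal E(D_{\rm bl})-o(1)$.

### C.3 Attainment of the Bound

Given $z$, the variables $X_j=\xi_j^Tz$ are i.i.d. and centred. Their conditional moments of each order are $O_P(1)$. By Lemma 9, these moments therefore converge in probability to those of $\mathcal N(0,1)$.

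We need the third moment more precisely. If $z\sim\mathcal N(0,I)$, the covariance formula for Hermite polynomials and Lemma 7 give
$$\mathbb E\big(\mathbb E[X_1^3\mid z]-3b^Tz\big)^2=6\,\mathbb E(\xi^T\xi')^3=o(p^{-2}).$$
Since $a_i$ is bounded, $\mathcal N(a_i,I)$ is contiguous to $\mathcal N(0,I)$. So $\mathbb E[X_1^3\mid z]=3b^Tz+o_P(1/p)$ under both classes. Expanding the third central moment of the sample, and using $M=O(p^2)$, gives
$$Z=\ell^Tz+\frac1{\sqrt{6M}}\sum_j\big(X_j^3-3X_j-\mathbb E[X_1^3\mid z]\big)+o_P(1).$$
The summands have conditional variance $6+o_P(1)$. By Lyapunov's theorem, the normalized sum is asymptotically $\mathcal N(0,1)$ given $z$. Also $\ell^Tz=\ell^Th$ and $\bar W=(\mathbb Ew)^Th+o_P(1)$. Thus $(\bar W,Z)$ has the same limit law as (17) under each class, and thresholding (5) attains $\mathcal E(D_{\rm bl})+o(1)$. This proves Theorem 3. ■

## Appendix D. Derivation of the Isotropic Formula

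Let $T=\gamma Q$ and $t_j=\lim p^{-1}\operatorname{tr}T^j$. The matrix $H$ is orthogonally invariant and independent of the sample means. Hence $x^TT^jx'=t_j\,x^Tx'+o_P(1)$ for $x,x'\in\{\mu,u,a_0,a_1\}$. Moreover, $\mu^Tu\to\Delta^2$ and $\|u\|^2\to U:=\Delta^2+\rho/(c_0c_1)$, and each $a_i^Tu$ converges to a constant.

By the definition of $\gamma$, $t_1=1-\delta$. The Marchenko–Pastur equation reads $\gamma=(1-\delta)(1-\rho\delta)/\delta$. Regard $\delta$ and $e$ as functions of $\gamma$, with $\rho$ fixed. Then
$$\gamma\partial_\gamma\delta=-\delta(1-\delta)e,\qquad \gamma\partial_\gamma e=e(1-e)(1-2\delta e),\qquad t_{j+1}=t_j-j^{-1}\gamma\partial_\gamma t_j.$$
It follows that
$$t_2=t_1(1-\delta e),\qquad t_3=t_2(1-\delta e^2),\qquad t_4=t_2\big[1-\delta e^2-\delta e^3(1+\delta-2\delta e)\big].$$
Therefore
$$t_1t_3-t_2^2=t_1t_2\,\delta e(1-e),\qquad t_1t_4-t_2t_3=(t_1t_3-t_2^2)(1+e-2\delta e^2).$$
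Next, $N/p\to t_1-t_2=t_1\delta e$, and
$$1+\chi\to\kappa:=2-\frac{2t_3}{t_2}-\frac{t_1-2t_2+t_3}{t_1-t_2}=e-1+\delta e^2.$$
Since $HQ=I-T$, the definitions of $\bar v$, $\bar b$ and $\ell$ give
$$\ell=\frac{\sqrt{6\beta}}{t_2\sqrt{U(t_1-t_2)}}\,(T^3-\kappa T^2)u+o_P(1).$$
Removing the component along $Tu$, we find
$$\mu^T\ell_\perp\to-\frac{\sqrt{6\beta}\,\Delta^2}{t_2^2\sqrt{U(t_1-t_2)}}\Big[t_1t_4-t_2t_3-\kappa(t_1t_3-t_2^2)\Big].$$
The bracket equals $t_1t_2\,\delta e(1-e)(2-3\delta e^2)$. Squaring gives (6).

If $\rho\ge1$, then $e\le1/(1+\delta)$, so $\delta e^2\le1/4$. If $\delta\le2/3$, then $3\delta e^2<2$ because $e<1$.

Finally, suppose that $3\delta e^2\ne2$ and that $M$ is not $o(p^2)$. Along a subsequence, $M\ge\beta p^2$ for some $\beta>0$. Apply (5) to the first $\lfloor\beta p^2\rfloor$ scores. The limit in (6) is positive, $\|\ell_\perp\|$ is bounded, and $D_{\rm av}$ has the same limit for both ensemble sizes. So $\varepsilon_{\rm av}-\varepsilon_{\rm bl}$ is bounded below by a positive constant, with probability tending to one along this subsequence. The converse is Corollary 4. ■
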